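# Learning Horn Expressions Beyond Range Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Range restricted Horn expressions with a bounded number of terms per clause are learnable in polynomial time from equivalence and membership queries. We determine how far the restriction can be relaxed. A relaxation is given by patterns that say which new terms a consequent may contain. The resulting class is properly learnable from entailment if and only if the patterns generate only polynomially many terms from any given set. The negative half is unconditional, and if one-way functions exist it holds for every efficiently evaluable hypothesis language. Its proof hides an arbitrary circuit in any superpolynomial supply of terms.

For learning from interpretations the boundary lies elsewhere. Every finite terminating set of patterns gives a learnable class. With no restriction on consequents, Horn expressions over fixed function symbols are properly learnable exactly when, constants aside, there is at most one function symbol and it is unary. In all other cases we prove an exponential lower bound and give a reduction from learning DNF. Hence the two learning models are not equivalent, and decidability of implication does not determine learnability.

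## 1 Introduction

This paper asks which logic programs can be identified efficiently in the query model of Angluin [Ang88]. Shapiro [Sha83] showed that very general programs can be identified in the limit. Polynomial algorithms were found for propositional Horn expressions, both when examples are interpretations [AFP92] and when they are clauses [FP93]. Khardon lifted these results to function free expressions [Kha99]. He then treated *range restricted* expressions [Kha98], which may contain function symbols but whose consequents introduce no new terms. Arias and Khardon [ArK02] went on to *closed* expressions, where an implied clause can be derived using only its own terms. These algorithms are polynomial when the arity and the number of terms per clause are bounded. Other classes have been learned under acyclicity or mode conditions, with further kinds of queries [Ari97, RT98, KS98].

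Most logic programs do build new terms, and the work above does not say whether forbidding this is necessary. Neither do the known negative results. Those of Cohen [Coh95] concern function free programs and learning without membership queries. The lower bound of Konev et al. [KLOW18] for description logic uses axioms of unbounded depth. To our knowledge it was possible that *all* Horn expressions with boundedly many terms per clause are learnable.

We show that they are not, and locate the boundary. A relaxation of range restriction is described by patterns such as "if $f(x,y)$ is available then $f(y,x)$ may be used". Its *growth* is the number of terms that the patterns can generate from $s$ given ones. Our main result, Theorem 5.1, is that the relaxed class is learnable from entailment exactly when its growth is polynomial. The lower bound assumes nothing about the patterns or about how far their growth exceeds a polynomial. It is unconditional for Horn hypotheses with boundedly many terms per clause. Given one-way functions, it is independent of the representation of hypotheses.

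More can be learned from interpretations. For a finite set of patterns it is enough that the generation of terms stops. With a single unary function symbol no restriction on consequents is needed. Two unary symbols, or one symbol of higher arity, make the unrestricted class hard again (Corollary 6.4).

The choice of range restriction in [Kha98] was motivated by the decidability of implication. We find a decidable class that is not learnable from entailment, and an undecidable class that is learnable from interpretations.

## 2 Preliminaries

### 2.1 First Order Horn Expressions

For basic notions see [Llo87]. A signature $(P,F)$ has finitely many predicates and function symbols. They come from a stock with infinitely many symbols of each arity $0,\ldots,r$, where $r\ge2$ is a constant. A *clause* is a universally quantified implication $A\to b$, where $A$ is a finite set of atoms and $b$ is an atom. A *Horn expression* is a finite conjunction of clauses.

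We write $terms(\cdot)$ for the set of all terms, including subterms, of an atom, a set of atoms or a clause. The *width* of a clause $C$ is $|terms(C)|$. Equal subterms are stored once, so the *size* of $C$ is its width plus its number of atoms. For a set $V$ of terms, $At(V)$ is the set of atoms with all arguments in $V$.

**Definition 2.1 (relaxation)** *A pattern has the form $B\triangleright t$, where $B$ is a finite set of terms and every variable of the term $t$ occurs in $B$. A relaxation is a set $\Pi$ of patterns of bounded width, such that the patterns over a given $F$ can be listed in time polynomial in $|F|$.*

In particular, every finite set of patterns is a relaxation.

**Definition 2.2 ($\Pi$-restricted clauses)** *Fix $F$. For a set $S$ of terms, $\Psi(S)$ is the least set that contains $S$, is closed under subterms, and contains $t\eta$ whenever it contains $B\eta$, for a substitution $\eta$ and a pattern $B\triangleright t$ of $\Pi$ over $F$. A clause $A\to b$ is $\Pi$-restricted if $terms(b)\subseteq\Psi(terms(A))$.*

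The operator $\Psi$ introduces no new variables, and $\Psi(S)\eta\subseteq\Psi(S\eta)$ for every substitution $\eta$.

**Definition 2.3 (growth)** *The growth $\gamma(s)$ of $\Pi$ is the supremum of $|\Psi(S)|$ over all $F$ and all subterm-closed $S$ with $|F|,|S|\le s$. We call $\Pi$ terminating if $\Psi(S)$ is finite for all finite $F$ and $S$.*

The empty relaxation gives the range restricted clauses. The pattern $f(x,y)\triangleright f(y,x)$ has linear growth. The pattern $\{cons(x,u),cons(y,v)\}\triangleright pair(u,v)$ has quadratic growth. The pattern $x\triangleright f(x)$ does not terminate. The relaxation

$$\Pi_{\exp}=\{\,f(g(x),y)\triangleright f(x,g_0(y)),\quad f(g(x),y)\triangleright f(x,g_1(y))\,\}$$

terminates, since it preserves the number of symbol occurrences in a term. It generates at least $2^n$ terms from $f(g^n(c),c)$.

**Definition 2.4 ($\mathcal H_k(\Pi)$ and $\mathcal U_k(F)$)** *$\mathcal H_k(\Pi)$ is the class of Horn expressions, over any signature, whose clauses are $\Pi$-restricted and have width at most $k$. $\mathcal U_k(F)$ is the class of all Horn expressions with clauses of width at most $k$, over the fixed set $F$ and any $P$.*

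### 2.2 Examples and Semantics

An interpretation consists of an *algebra*, that is, a nonempty domain with a table for each function symbol, and a set of true atoms over the domain. For interpretations with the same algebra, $I\subseteq J$ and $I\cap J$ refer to their true atoms.

Implication has its usual meaning. The *closure* of a set $A$ of atoms under $T$ is the least set $Y\supseteq A$ such that $A'\eta\subseteq Y$ implies $b'\eta\in Y$, for every clause $A'\to b'$ of $T$ and every substitution $\eta$. Then $T\models(A\to b)$ if and only if $b\in Y$. Here the variables of $A\to b$ are treated as constants.

### 2.3 The Learning Model

The learner knows the signature and must identify a target $T$ with $m$ clauses. In *learning from interpretations* the examples are finite interpretations, and the positive ones are the models of $T$. In *learning from entailment* the examples are clauses of any width, and the positive ones are those implied by $T$. As in [Kha98], these clauses belong to the language being learned: they are $\Pi$-restricted for $\mathcal H_k(\Pi)$ and arbitrary for $\mathcal U_k(F)$.

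A membership query asks whether an example is positive. An equivalence query presents a hypothesis. It receives "yes" if the hypothesis classifies all examples correctly, and a counterexample otherwise. Learning ends with the answer "yes".

A learner runs in *polynomial time* if, at every moment, the time used is polynomial in $|P|+|F|$, $m$ and the size of the largest counterexample so far. The polynomial may depend on the class, and so on $k$ and $r$. *Polynomial query cost* is the same requirement on the total size of the queries, with unlimited computation. Every query has size at least one.

A learner is *proper* if its hypotheses belong to the class being learned. Horn hypotheses always use the signature of the target. A hypothesis language is *evaluable* if the classification of an example by a hypothesis can be computed in polynomial time.

One-way functions are assumed secure against polynomial size circuits. If they exist, then so do pseudorandom functions [HILL99, GGM86]. These are functions $G_\kappa:\{0,1\}^n\to\{0,1\}$ with polynomial size circuits such that, for random $\kappa$, polynomial size oracle circuits have negligible advantage in distinguishing $G_\kappa$ from a random function.

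## 3 Learning from Interpretations

The algorithm of this section keeps one list of negative examples, in the manner of [AFP92], for each algebra it meets. It is efficient whenever counterexamples can be moved to a small family of algebras.

**Candidate Clauses:** We may assume that target clauses use only the variables $x_1,\ldots,x_k$. A *skeleton* is a subterm-closed set of at most $k$ terms over these variables. The number of skeletons is polynomial in $|F|$. For an assignment $\theta$ of the variables to elements of $I$, let $view(I,V,\theta)$ be the set of atoms of $At(V)$ that are true in $I$ under $\theta$. Let $cands(I)$ consist of those clauses

$$view(I,K,\theta)\to b,\qquad K\text{ a skeleton},\quad b\in At(K)\setminus view(I,K,\theta),$$

that are allowed in the class being learned. There are polynomially many, and all are false in $I$.

**Lemma 3.1** *If $I$ falsifies a clause $C=(A\to b)$ of $T$ under $\theta$, then $view(I,terms(C),\theta)\to b$ belongs to $cands(I)$ and is implied by $T$. Hence $I\not\models T$ if and only if $T$ implies a clause of $cands(I)$.*

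**Proof:** This clause is obtained from $C$ by enlarging the antecedent within $At(terms(C))$. ■

**The Algorithm:** A *normaliser* is a polynomial time procedure, with membership queries, that turns a negative counterexample into another negative counterexample. We require that its outputs on inputs with at most $L$ elements have only polynomially many different algebras, in terms of $L$ and $|F|$.

The algorithm starts with an empty hypothesis $H$ and empty lists, and repeatedly presents $H$ as an equivalence query.

- On a positive counterexample, it deletes from $H$ the clauses that the example falsifies.
- On a negative counterexample, it applies the normaliser to obtain $I$. Let $J_1,J_2,\ldots$ be the list for the algebra of $I$. The first $J_i$ with $J_i\not\subseteq I$ and $J_i\cap I\not\models T$ is replaced by $J_i\cap I$. If there is none, $I$ is appended. The candidates of $I$ and of the new list member are added to $H$.

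**Lemma 3.2** *If there is a normaliser and $cands(I)$ is computable in polynomial time, then the algorithm is a proper polynomial time learner.*

**Proof:** Fix an algebra. A *rule* is a pair $(C,\theta)$ with $C$ in $T$. An interpretation *covers* the rule if it makes the antecedent true under $\theta$. It *violates* the rule if it also makes the consequent false. Note that clauses implied by $T$ are never deleted. We first show:

(∗) If the current $I$ violates a rule covered by $J_i$, then the algorithm replaces a member with index at most $i$.

Indeed, $J_i\cap I$ violates the rule. If $J_i\subseteq I$, then $J_i$ violates it, and $H$ contains the clause that Lemma 3.1 gives for $J_i$. That clause is false in $I$, contradicting $I\models H$. So $J_i$ qualifies for replacement.

Next we show the following invariant: if $J_j$ violates a rule, then no $J_i$ with $i<j$ covers it. Appending preserves this by (∗). Suppose that $J_j$ is replaced by $J_j\cap I$. The new member covers no additional rules. A rule that it violates is violated by $J_j$ or by $I$. In the first case the invariant applies, and in the second (∗) applies.

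Every member violates some rule, and by the invariant no two violate the same one. For an algebra with $L$ elements the list therefore has at most $mL^k$ members, and each shrinks at most $|P|L^r$ times. So there are polynomially many negative counterexamples. Each adds polynomially many clauses, and each positive counterexample deletes at least one.

Finally, the algorithm halts even if the counterexamples keep growing. By Lemma 3.1, each negative counterexample adds a new clause implied by $T$, and there are only finitely many clauses over skeletons. ■

**Term Models:** We use the completion by one extra element from [Kha98]. Let $V$ be finite with $\Psi(V)=V$, and let $X\subseteq At(V)$. The interpretation $M(V,X)$ has domain $V\cup\{*\}$ and true atoms $X$. A symbol $f$ maps $t_1,\ldots,t_a$ to $f(t_1,\ldots,t_a)$ if this is a term in $V$, and to $*$ otherwise.

**Lemma 3.3** *Let $A\to b$ be $\Pi$-restricted.*
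*(1) If $A\eta\subseteq At(V)$ then $b\eta\in At(V)$.*
*(2) $M(V,X)$ satisfies $A\to b$ if and only if $A\eta\subseteq X$ implies $b\eta\in X$ for every substitution $\eta$.*

**Proof:** Part (1) follows from $\Psi(S)\eta\subseteq\Psi(S\eta)$. For (2), consider an assignment $\eta$. A term $u$ has a value other than $*$ exactly when its variables are mapped into $V$ and $u\eta\in V$, and its value is then $u\eta$. So an atom is true exactly when its variables are mapped into $V$ and its instance is in $X$. Since all variables of $b$ occur in $A$, the claim follows. ■

**Theorem 3.4** *For every $k$, the following classes are properly learnable from interpretations in polynomial time.*
*(1) $\mathcal H_k(\Pi)$, if $\Pi$ has polynomial growth, or is finite and terminating.*
*(2) $\mathcal U_k(F)$, if $F$ consists of constants and at most one unary symbol.*

**Proof:** (1) For a skeleton $K$, the size of $\Psi(K)$ is polynomial in $|F|$. This is immediate for polynomial growth. For finite terminating $\Pi$ the size is bounded, since there are finitely many skeletons up to renaming the symbols that do not occur in $\Pi$. Thus $\Psi(K)$ and $cands(I)$ are computable in polynomial time.

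Given a negative counterexample $I$, form $M(V,view(I,V,\theta))$ with $V=\Psi(K)$, for every skeleton $K$ and every $\theta$. By Lemma 3.3 all of these satisfy $H$, because $I$ does. If $I$ falsifies a target clause $C$ under $\theta$, then the one with $K=terms(C)$ falsifies $C$. So membership queries find a negative counterexample among them. Its algebra depends only on $K$.

(2) Take $k\ge1$. For each $\theta$, form the substructure of $I$ generated by the constants and $\theta(x_1),\ldots,\theta(x_k)$. All of these satisfy $H$, and one falsifies $T$. Number its elements by taking the generators in order and following the unary function until a numbered element is reached. The algebra is determined by two numbers per generator: how many new elements were met, and which old one was reached. This gives at most $(L+1)^{2(k+|F|)}$ algebras, and $F$ is fixed. Without a unary symbol the substructures have bounded size. ■

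## 4 Hiding a Circuit

A membership query in the entailment model may assert any atoms it likes. It can thus start a computation of the target in the middle and inspect any intermediate result. We show that a large supply of terms takes this power away.

The target will run a separate copy of one computation for each term in $\Psi(S)$. A query can interfere only with the copies whose terms it mentions. The secret clauses act only in copies whose term has a secret label. Each copy also checks for itself that all of $S$ was asserted, so the learner cannot search for the label by generating part of $\Psi(S)$.

**Labels:** Circuits have gates with at most two inputs, and their outputs are gates. A *labelling* has a length $\ell$ and a circuit $\delta_f$ for each $f\in F$. It assigns strings in $\{0,1\}^\ell$ to ground terms by

$$\lambda(f(t_1,\ldots,t_a))=\delta_f(\lambda(t_1),\ldots,\lambda(t_a)).$$

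**Lemma 4.1** *Suppose that $\gamma$ is not polynomially bounded, and let $c\ge1$ be an integer. For infinitely many $n$ there are $F$, a subterm-closed set $S$ of ground terms, and a labelling, such that $|F|,|S|\le2n$, each $\delta_f$ has at most $n^2$ wires, and $\lambda$ takes at least $n^c$ values on $\Psi(S)$.*

**Proof:** For arbitrarily large $s$ there are $F$ and $S$ of size at most $s$ with $|\Psi(S)|\ge N=s^{c^2}$. Replace the variables of $S$ by new constants. This does not shrink $\Psi(S)$. Let $U$ consist of $N$ terms of least depth in $\Psi(S)$, so that $U$ is subterm-closed.

The label of a term of depth $h$ has two fields: $\min(h,N)$ in binary, and a fingerprint of $2\lceil\log_2N\rceil$ bits. The *record* of $f(t_1,\ldots,t_a)$ is the name of $f$ followed by the labels of the $t_i$, padded to a fixed length $O(\log N)$. We will choose a number $D$ and matrices $M_0,\ldots,M_{D-1}$ over $GF(2)$. The fingerprint is $M_h$ times the record if $h<D$, and zero otherwise. Each $\delta_f$ then needs $(D+1)(\log N)^{O(1)}$ wires.

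If $U$ has a term of depth at least $s^c$, take $D=0$ and $n=s$. All depths up to $s^c$ occur in $U$, giving $n^c$ labels.

Otherwise take $D=n=s^c$, and choose the matrices in order so that $\lambda$ is injective on $U$. Suppose it is injective on the terms of depth below $h$. Then the terms of $U$ of depth $h$ have distinct records. A random $M_h$ identifies two given records with probability at most $N^{-2}$, so some $M_h$ separates them all. This gives $N=n^c$ labels.

In both cases the circuits have at most $n^2$ wires once $s$ is large. ■

For the rest of the section fix $F$, a finite subterm-closed ground set $S$, a labelling, and a circuit $G$ with $n$ inputs and one output. Let $\Lambda=\lambda(\Psi(S))$.

To *evaluate a circuit under a guard* $\Gamma$, we give each wire $w$ two atoms $w^0,w^1$. For each gate $w=op(u,v)$ and all bits $\beta,\beta'$ we write the clause $\Gamma\wedge u^\beta\wedge v^{\beta'}\to w^{op(\beta,\beta')}$. Gates with fewer inputs are treated in the same way.

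**The Public Clauses:** There are nullary predicates $Goal$ and $In_i^\beta$, for $i\le n$ and $\beta\in\{0,1\}$, and unary predicates $Seed$ and $Dom$. All other predicates below are *private*. The first argument of a private atom is its *owner*. Write $\bar f$ for $f(x_1,\ldots,x_a)$. The expression $T_0$ has four groups of clauses.

(P1) For all predicates $p$, symbols $f$, positions $i$ and patterns $B\triangleright t$ over $F$:

$$p(x_1,\ldots,x_a)\to Dom(x_i),\qquad Dom(\bar f)\to Dom(x_i),\qquad \bigwedge_{u\in B}Dom(u)\to Dom(t).$$

(P2) For each $s=f(s_1,\ldots,s_a)$ in $S$, each $i\le n$ and each bit $\beta$:

$$Dom(y)\wedge Seed(\bar f)\wedge Is_{s_1}(y,x_1)\wedge\cdots\wedge Is_{s_a}(y,x_a)\to Is_s(y,\bar f),$$

$$Is_s(y,x)\to Has_s(y),\qquad Dom(y)\wedge In_i^\beta\to Set_i(y).$$

(P3) For each $f$, the clauses that evaluate $\delta_f$ under the guard $Dom(y)\wedge Dom(\bar f)$. The input atoms are $Lab_j^\beta(y,x_i)$ and the output atoms are $Lab_j^\beta(y,\bar f)$, for $j\le\ell$. The other wires have their own binary predicates, applied to $(y,\bar f)$.

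(P4) For all $i\le n$, $j\le\ell$, gates $w$ of $G$ and bits $\beta$:

$$In_i^0\wedge In_i^1\to Goal,\qquad Lab_j^0(y,y)\wedge Lab_j^1(y,y)\to Goal,$$

$$Lab_j^0(y,y)\wedge Lab_j^1(y,y)\to W_w^\beta(y).$$

Note that $T_0$ depends on $G$ only through its numbers of inputs and gates.

**The Secret Clauses:** For $\sigma\in\Lambda$ let

$$\Gamma_\sigma(y)=\bigwedge_{j\le\ell}Lab_j^{\sigma_j}(y,y)\wedge\bigwedge_{s\in S}Has_s(y)\wedge\bigwedge_{i\le n}Set_i(y).$$

The expression $T_\sigma$ adds to $T_0$ the clauses that evaluate $G$ under the guard $\Gamma_\sigma(y)$, with input atoms $In_i^\beta$ and gate atoms $W_w^\beta(y)$. It also adds $\Gamma_\sigma(y)\wedge W_{out}^1(y)\to Goal$.

Apart from one clause per pattern, $T_\sigma$ is range restricted. It lies in $\mathcal H_{k_0}(\Pi)$, where $k_0$ is the larger of $r+2$ and the width bound of $\Pi$.

**Answering Queries:** For $\alpha\in\{0,1\}^n$ let

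$$A_\alpha=\{Seed(s):s\in S\}\cup\{In_i^{\alpha_i}:i\le n\},\qquad E_\alpha=(A_\alpha\to Goal).$$

Call a clause $Q=(A\to b)$ *expected* if $T_0\models Q$, or if $b=Goal$ and $A\supseteq A_\alpha$ for some $\alpha$ with $G(\alpha)=1$. This notion does not involve $\sigma$.

In the next three lemmas $Y$ is the closure of $A$ under $T_0$. A term is *touched* if it owns a private atom of $Q$. The predicates $Seed$ and $In_i^\beta$ occur in no consequent, so their atoms in $Y$ are those in $A$.

**Lemma 4.2** *Let $y$ be untouched.*
*(1) If $Is_s(y,u)\in Y$, then $u=s$ and $Seed(s)\in A$.*
*(2) For no $j$ and $u$ does $Y$ contain both $Lab_j^0(y,u)$ and $Lab_j^1(y,u)$.*

**Proof:** No atom owned by $y$ is in $A$, and the private atoms of each clause have a common owner. Both parts now follow by induction on $u$. For (1), the atom must come from the first clause of (P2). For (2), the label atoms of $u$ come only from the circuit of its outermost symbol. If no input of that circuit has both values, then no gate does. ■

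In particular $T_0\not\models E_\alpha$. So $E_\alpha$ is expected if and only if $G(\alpha)=1$.

**Lemma 4.3** *For every clause $Q$ there is a set $Bad(Q)$, with at most one string per touched term, such that for all $\sigma\in\Lambda\setminus Bad(Q)$: $T_\sigma\models Q$ if and only if $Q$ is expected.*

**Proof:** Let $Y_\sigma$ be the closure of $A$ under $T_\sigma$. The secret clauses produce only $W$-atoms and $Goal$. The only public clauses that use these are $W_w^\beta(y)\to Dom(y)$, and $Dom(y)$ already follows from the guard. Hence $Y_\sigma\setminus Y$ contains only $W$-atoms and $Goal$.

Consider a touched term $y$. Suppose first that $Y$ contains $Lab_j^0(y,y)$ and $Lab_j^1(y,y)$ for some $j$. Then by (P4) it already contains $Goal$ and all $W$-atoms of $y$. Otherwise at most one string $\tau$ has $Lab_j^{\tau_j}(y,y)\in Y$ for all $j$, and we put this string into $Bad(Q)$. For $\sigma\notin Bad(Q)$, instances of secret clauses with a touched owner therefore add nothing to $Y$.

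If $b$ is a $W$-atom, its owner is touched. So the lemma is proved unless $b=Goal$ and $Goal\notin Y$. Assume this case. Then no clause of (P4) applies, and $A$ contains at most one of $In_i^0,In_i^1$ for each $i$.

Suppose that $Goal\in Y_\sigma$. It is produced by a secret clause with an untouched owner $y$. The guard holds for $y$, so Lemma 4.2(1) and (P2) give $A\supseteq A_\alpha$ for a unique $\alpha$. The set $Y$ has no $W$-atom owned by $y$. The ones in $Y_\sigma$ therefore record the values of the gates of $G$ on $\alpha$, and $G(\alpha)=1$.

Conversely, suppose that $A\supseteq A_\alpha$ and $G(\alpha)=1$. By (P1), $Dom(u)\in Y$ for all $u\in\Psi(S)$. Choose $y\in\Psi(S)$ with $\lambda(y)=\sigma$. Then (P2) and (P3) derive $\Gamma_\sigma(y)$, and the secret clauses derive $Goal$. ■

The set $Y$ may be infinite, and the patterns may simulate arbitrary computations. Nevertheless, queries about $T_0$ are easy to answer.

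**Lemma 4.4** *For a $\Pi$-restricted clause $Q$, one can decide whether $T_0\models Q$ in time polynomial in the sizes of $T_0$ and $Q$.*

**Proof:** Let $V=terms(Q)$. Since $Q$ is $\Pi$-restricted, (P1) gives $Dom(u)\in Y$ for all $u\in V$.

Consider an instance of a clause of (P2)–(P4) with antecedent in $Y$ and consequent in $At(V)$. We claim that all its terms are in $V$. Only two kinds of clauses have a term that is missing from the consequent. For $Is_s(y,u)\to Has_s(y)$, either $Is_s(y,u)$ or $Seed(u)$ is in $A$, so $u\in V$. For the clause that derives $Goal$ from conflicting labels, the owner is touched by Lemma 4.2(2), so it is in $V$.

By induction on derivations, $Y\cap At(V)$ is obtained from $A\cup\{Dom(u):u\in V\}$ by forward chaining with instances over $V$. There are polynomially many such instances. ■

## 5 Learning from Entailment

We can now prove the main result.

**Theorem 5.1** *Let $\Pi$ be a relaxation.*

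*(1) If $\Pi$ has polynomial growth, then for every $k$ the class $\mathcal H_k(\Pi)$ is properly learnable from entailment in polynomial time.*

*(2) Otherwise, the following hold for every $k\ge k_0$.*

- *(a) For no constant $k'$ is $\mathcal H_k(\Pi)$ learnable from entailment with polynomial query cost and hypotheses in $\mathcal H_{k'}(\Pi)$.*
- *(b) If one-way functions exist, then $\mathcal H_k(\Pi)$ is not learnable from entailment in polynomial time with any evaluable hypothesis language.*

**Proof:** (1) As in [Kha98], we simulate the learner for interpretations. By Lemma 3.1, a membership query $I$ can be answered by asking about the clauses of $cands(I)$. We also test each clause before adding it to $H$, and keep only those implied by $T$. The proof of Lemma 3.2 needs no others.

Now $T\models H$, so a counterexample $A\to b$ is implied by $T$ and not by $H$. Compute $V=\Psi(terms(A))$, which has polynomial size. Compute the closure $X$ of $A$ under $H$, which lies in $At(V)$ by Lemma 3.3(1). Since $b\notin X$, Lemma 3.3(2) shows that $M(V,X)$ satisfies $H$ and falsifies $A\to b$. It is therefore a negative counterexample for the learner of Theorem 3.4.

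(2a) Suppose there is such a learner. Use the targets $T_\sigma$ built from Lemma 4.1, with $G$ the constant 1. The signature, the targets, the clauses $E_\alpha$ and all clauses of width at most $k'$ have size $n^{O(1)}$, with an exponent independent of $c$. Hence there is an integer $e$, independent of $c$, such that the query cost is at most $n^e$ as long as only such counterexamples are given. Take $c=e+1$ and $n$ large, with $n^e<2^n$.

While the cost is at most $n^e$, an adversary answers as follows. A membership query is answered "yes" exactly when it is expected. If a hypothesis $H$ contains a clause that is not expected, that clause is returned as a negative counterexample.

Otherwise, every clause of $H$ is implied by $T_0$ or has some $A_\alpha$ in its antecedent. Pick one such $\alpha$ for each clause of the second kind, and choose $\alpha'$ different from all of them. The closure of $A_{\alpha'}$ under $T_0$ is then closed under $H$, and it does not contain $Goal$. So $H\not\models E_{\alpha'}$, whereas every $T_\sigma$ implies $E_{\alpha'}$. The adversary returns $E_{\alpha'}$.

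The sets $Bad(Q)$ of the membership queries and the negative counterexamples together have at most $n^e<|\Lambda|$ members. By Lemma 4.3, all answers are correct for some $T_\sigma$. With this target the learner exceeds cost $n^e$ before it finishes, a contradiction.

(2b) Suppose there is such a learner, and let $G$ be a circuit for the pseudorandom function $G_\kappa$, with a number of gates independent of $\kappa$. As before, the learner takes at most $n^e$ steps on the targets $T_\sigma$ when its counterexamples have the form $E_\alpha$, and $e$ is independent of $c$. Take $c=e+1$.

We describe a distinguisher that has $S$ and $T_0$ as advice and an oracle for a function $G'$. It runs the learner for $n^e$ steps.

- It answers a membership query according to whether the clause is expected, with $G'$ in place of $G$. It first applies Lemma 4.4. If $T_0\not\models Q$ and the consequent is $Goal$, then the antecedent contains at most one $A_\alpha$, so one oracle call suffices.
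- On an equivalence query it draws $n$ random strings $\alpha$, and compares the classification of each $E_\alpha$ with $G'(\alpha)$. It returns a disagreement as a counterexample, and accepts if there is none.

If it has not accepted within the time limit, it rejects.

Suppose $G'=G_\kappa$. For every outcome of the random choices, some $\sigma\in\Lambda$ avoids the sets $Bad(Q)$ of all membership queries in the run. Also $Bad(E_\alpha)=\emptyset$. By Lemma 4.3 and induction on the queries, the run is a valid run with target $T_\sigma$. So the learner presents a correct hypothesis in time, unless the distinguisher has already accepted. Thus the distinguisher always accepts.

Suppose $G'$ is random. Except with probability $n^{O(1)}2^{-n}$, every test string is new to the oracle. Each hypothesis then passes with probability $2^{-n}$. So the distinguisher accepts with probability at most $n^{O(1)}2^{-n}$. This holds for infinitely many $n$, contradicting pseudorandomness. ■

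**Corollary 5.2** *Let $F$ contain a constant and a symbol of positive arity, and let $k\ge r+2$. Then (2a) and (2b) hold with $\mathcal U_k(F)$ and $\mathcal U_{k'}(F)$ in place of $\mathcal H_k(\Pi)$ and $\mathcal H_{k'}(\Pi)$. In (2a) the query cost is at least $2^n$, for targets and counterexamples of size polynomial in $n$.*

**Proof:** Let $S$ consist of the constant, and take the pattern $x\triangleright f(x,\ldots,x)$. Label a term of depth $h$ by $\min(h,2^n-1)$, so that $|\Lambda|=2^n$. Lemma 4.3 holds for arbitrary clauses, so the adversary of (2a) works while the cost is below $2^n$. For (2b), a clause that is not $\Pi$-restricted is not expected. For this pattern such clauses are easy to recognise: $t\in\Psi(terms(A))$ if and only if $t\in terms(A)$, or $t=f(u,\ldots,u)$ with $u\in\Psi(terms(A))$. ■

## 6 Removing the Restriction for Interpretations

We now prove a converse to Theorem 3.4(2). Throughout this section, $F$ contains two unary symbols $f,g$ or a symbol $h$ of arity at least two. In the second case we use the abbreviations

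$$f(x)=h(x,\ldots,x),\qquad g(x)=h(x,f(x),\ldots,f(x)).$$

The algorithm of Section 3 intersects many examples. To prevent this, we force a model in which many atoms are false to have a large domain.

**Lemma 6.1** *Let $R$ be a set of primes with largest member $\hat p$, and let $d\ge1$. There is an expression $\Phi\in\mathcal U_4(F)$ with $O(d|R|\hat p^2)$ clauses and nullary predicates $Z_{i,p}$, for $i\le d$ and $p\in R$, with the following properties.*
*(1) In a model with $L$ elements, for each $i$, the product of the primes $p$ with $Z_{i,p}$ false is at most $L$.*
*(2) Given $p_1,\ldots,p_d\in R$, one can construct, in time polynomial in $d$ and $\hat p$, a model with at most $d(\hat p+1)$ elements whose false $Z$-atoms are exactly $Z_{1,p_1},\ldots,Z_{d,p_d}$.*

**Proof:** Let $j\ne j'$ range over the residues modulo $p$. The clauses are

$$\to Start_1(g(f(x))),\qquad Start_i(x)\to Start_{i+1}(g(x))\quad(i<d),$$

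$$Start_i(x)\to Pos_{i,p,0}(f(x)),\qquad Pos_{i,p,j}(x)\to Pos_{i,p,j+1}(f(x)),$$

$$Pos_{i,p,j}(x)\wedge Pos_{i,p,j'}(x)\to Z_{i,p}.$$

For (1), some element satisfies $Start_i$. Its orbit under $f$ enters a cycle of length $\pi\le L$. An element of this cycle satisfies $Pos_{i,p,j}$ and $Pos_{i,p,j+\pi}$ for some $j$. So $Z_{i,p}$ can be false only if $p$ divides $\pi$.

For (2), take disjoint $f$-cycles of lengths $p_1,\ldots,p_d$ and further elements $b_1,\ldots,b_d$. Let $f(b_i)$ be point 0 of cycle $i$. Let $g(b_i)=b_{i+1}$ for $i<d$, and let $g$ map all other elements to $b_1$. Since $f$ has no fixed point, a table for $h$ can realise both functions. Let $Start_i$ hold only at $b_i$. Let $Pos_{i,p_i,j}$ hold only at point $j$ of cycle $i$. For $p\ne p_i$, let $Pos_{i,p,j}$ hold on all of cycle $i$. ■

**Theorem 6.2** *For infinitely many $n$, learning $\mathcal U_4(F)$ from interpretations requires query cost $2^{\Omega(n^{1/3})}$, for targets and counterexamples of size polynomial in $n$. This holds even if hypotheses may be arbitrary Horn expressions, of any width.*

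**Proof:** For $\Delta=402$ and infinitely many $n$ there is a $\Delta$-regular graph on $\{1,\ldots,n\}$ with second eigenvalue at most $2\sqrt{401}<\Delta/10$ [LPS88]. By [AC88], a vertex set $X$ spans at most $\frac12(\Delta|X|^2/n+\Delta|X|/10)$ edges. If $|X|\le n/10$, this is at most $\Delta|X|/10$. We need two consequences.

(i) Start with a set $X$ of at most $n/20$ vertices, and keep adding vertices that have at least $\Delta/2$ neighbours in the current set. Then the final set has at most $n/10$ vertices. Otherwise, after $|X|\ge1$ additions, $2|X|$ vertices would span at least $\Delta|X|/2$ edges.

(ii) If $|X|\le n/10$ and all but $z$ vertices of $X$ have at least $\Delta/2$ neighbours in $X$, then $|X|\le2z$. This follows from $(|X|-z)\Delta/4\le\Delta|X|/10$.

*The targets.* Let $d=\lfloor(n/3)^{1/3}\rfloor$, let $p(v)$ be the $v$-th prime, and take $\Phi$ for $R=\{p(1),\ldots,p(n)\}$. Add nullary predicates $Goal$ and $Y_1,\ldots,Y_n$. The public part $\Phi'$ consists of $\Phi$ and, for each vertex $v$ and each set $X$ of $\Delta/2$ neighbours of $v$, the clause

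$$\bigwedge_{u\in X}Y_u\wedge\bigwedge_{i\le d}Z_{i,p(v)}\to Y_v.$$

A target is obtained by choosing $3d^2$ disjoint sets $U$ of $d$ vertices uniformly at random, and adding $\bigwedge_{v\in U}Y_v\to Goal$ for each.

Call a model of $\Phi'$ *sparse* if more than $n/10$ of its $Y$-atoms are false. A fixed sparse model falsifies the target with probability at most $\varepsilon=3d^2(0.9)^d$. The adversary answers as follows while the cost is at most $(1.05)^d$.

*Membership queries.* If $I\not\models\Phi'$ the answer is "no". If $I\models\Phi'$ and $Goal$ is true or $I$ is sparse, the answer is "yes".

In the remaining case the answer is "no", and this is correct for every target. To see this, note that $I$ has fewer than $2^d$ elements. By Lemma 6.1(1), at most $d^2$ of its $Z$-atoms are false. So (ii) applies, with $z=d^2$, to the set of $v$ with $Y_v$ false. This set has at most $2d^2$ vertices, so it misses one of the sets $U$, while $Goal$ is false.

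*Equivalence queries.* For $\alpha\in\{1,\ldots,n\}^d$, let $N_\alpha$ be the model of Lemma 6.1(2) for the primes $p(\alpha_1),\ldots,p(\alpha_d)$. In it, let $Goal$ and $Y_{\alpha_1},\ldots,Y_{\alpha_d}$ be false, and let the other $Y$-atoms be true. Then $N_\alpha$ satisfies $\Phi'$ and falsifies every target.

Call a clause *long* if its antecedent has more than $n/20$ $Y$-atoms. For random $\alpha$, these atoms are all true in $N_\alpha$ with probability at most $(0.95)^d$. The hypothesis $H$ has at most $(1.05)^d$ clauses, and $1.05\cdot0.95<1$. So we can fix $\alpha$ such that $N_\alpha$ satisfies all long clauses of $H$. There are three cases.

- If $N_\alpha\models H$, return it as a negative counterexample.
- If $N_\alpha$ falsifies a clause whose consequent is not $Goal$, make $Goal$ true. The result still falsifies that clause and satisfies every target. Return it as a positive counterexample.
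- Otherwise $N_\alpha$ falsifies a clause $A\to Goal$ that is not long, and $Goal\notin A$. Apply (i) to $\{v:Y_v\in A\}$ to obtain a set $X$. Take the one-element interpretation whose only false atoms are $Goal$ and the $Y_v$ with $v\notin X$. It falsifies $H$ and is a sparse model of $\Phi'$. Return it as a positive counterexample.

An answer can be wrong only when it declares a sparse model positive. The answers do not depend on the target, and $(1.05)^d\varepsilon<1$ for large $n$. So all answers are correct for some target, and the learner has not finished. ■

The same lemma gives a result for arbitrary hypothesis languages.

**Theorem 6.3** *If $\mathcal U_4(F)$ is learnable from interpretations in polynomial time with an evaluable hypothesis language, then DNF formulas are pac-learnable in polynomial time with membership queries and evaluable hypotheses.*

**Proof:** Let $\varphi$ be a DNF with $n$ variables and $\mu\ge1$ monomials. Let $t$ be a constant, fixed below. A *block* is a set of at most $2t$ variables. Let $q$ be the larger of $(n+\mu+1)^{2t}$ and a constant, depending on $t$, which ensures that $[q,2q]$ contains a set $R$ of $4^t$ primes.

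Take $\Phi$ with one index $i$ for each block. Give the truth assignments $\beta$ on a block distinct primes from $R$, and write $Z_\beta$ for the corresponding atoms. Call $\beta$ *live* in an interpretation if $Z_\beta$ is false.

*The target.* The public part consists of $\Phi$ and the clauses

$$Z_{\beta0}\wedge Z_{\beta1}\to Z_\beta,\qquad Z_\beta\to Z_{\beta0},\qquad Z_\beta\to Z_{\beta1},$$

whenever $\beta0,\beta1$ are the two extensions of $\beta$ to a block with one more variable. They say that the live assignments on a block are exactly the restrictions of those on any larger block. For each $t$-tuple of monomials of $\varphi$, with repetitions allowed, the target also has the clause $\bigwedge_\beta Z_\beta\to Goal$. Here $\beta$ ranges over the assignments to at most $t$ variables that falsify a literal in every monomial of the tuple.

The signature, the target and the models of Lemma 6.1(2) have size $q^{O(1)}$, with an exponent independent of $t$. With such counterexamples the learner therefore runs in time $q^e$, with $e$ independent of $t$. Fix $t=e$.

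*Membership queries.* A query is easy to answer if it falsifies the public part or makes $Goal$ true. Consider any other query. It has at most $q^t$ elements, so each block has at most $t$ live assignments by Lemma 6.1(1).

We compute a set $X\subseteq\{0,1\}^n$ with $|X|\le t$, whose restrictions are exactly the live assignments on every block of size at most $t$. If the empty assignment is not live, take $X=\emptyset$. Otherwise start with $J=\emptyset$, and add a variable to $J$ as long as this increases the number of live assignments. The process stops with $|J|<t$. Each live $\beta$ on $J$ now has exactly one live extension to each further variable, so it determines a point. Let $X$ be the set of these points. If $|J'|\le t$, then $J\cup J'$ is a block, and each live $\beta$ on $J$ has a live extension to it. That extension must agree with the point of $\beta$. This proves the required property.

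A point falsifies $t$ given monomials exactly when some restriction of it to at most $t$ variables falsifies a literal in each. So the antecedent for a tuple is true exactly when every point of $X$ satisfies some monomial of the tuple. Since $|X|\le t$, the query is negative if and only if $\varphi(x)=1$ for all $x\in X$. This takes at most $t$ membership queries to $\varphi$.

*Equivalence queries.* For a point $x$, let $I_x$ be the model of Lemma 6.1(2) whose live assignments are the restrictions of $x$, with $Goal$ false. It is negative exactly when $\varphi(x)=1$. As in [Ang88], test each hypothesis on the interpretations $I_x$ for a random labelled sample. Return a misclassified one if there is one, and otherwise use the hypothesis to predict $\varphi$. ■

If one-way functions exist, membership queries do not help in predicting DNF [AK95]. Without such queries, DNF is hard to learn if local pseudorandom generators with polynomial stretch exist [DV21]. Under these assumptions no choice of evaluable hypotheses makes $\mathcal U_4(F)$ learnable. Without any assumption, Theorems 3.4 and 6.2 give:

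**Corollary 6.4** *Let $F$ be any finite set of function symbols and let $k\ge4$. Then $\mathcal U_k(F)$ is properly learnable from interpretations in polynomial time if and only if $F$ consists of constants and at most one unary symbol.*

## 7 Decidability

If $\Pi$ terminates, implication for $\mathcal H_k(\Pi)$ is decided by forward chaining over $\Psi(terms(A))$. With polynomial growth this takes polynomial time. By Theorem 5.1, every relaxation that is properly learnable from entailment for all $k$ therefore has efficient inference. Decidability alone does not settle learnability.

**Corollary 7.1** *(1) For $k\ge k_0$, implication is decidable for $\mathcal H_k(\Pi_{\exp})$. This class is properly learnable in polynomial time from interpretations, but not from entailment.*
*(2) For a constant $c$ and a unary $f$, implication is undecidable for $\mathcal U_3(\{c,f\})$. This class is properly learnable in polynomial time from interpretations.*

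**Proof:** Only the undecidability remains to be shown. Represent the states of a two-counter machine by binary predicates. The clauses $p(x,y)\to p'(f(x),y)$, $p(f(x),y)\to p'(x,y)$ and $p(c,y)\to p'(c,y)$ express increment, decrement and the zero test. The second counter is treated symmetrically. Halting then becomes an implication. ■

The criterion of Theorem 5.1 cannot be replaced by an effective syntactic test.

**Theorem 7.2** *For $r\ge5$, it is undecidable whether a given finite $\Pi$ makes $\mathcal H_k(\Pi)$ properly learnable from entailment in polynomial time for all $k$.*

**Proof:** Take an instance of Post's correspondence problem with pairs $(u_i,v_i)$. Treat its letters, its indices and a symbol $\#$ as distinct unary function symbols. Use the patterns

$$h(i(x),y,z,w,w')\triangleright h(x,u_i(y),v_i(z),w,w'),$$

$$h(c,y,y,i(w),w')\triangleright h(i(w),c,c,i(w),\#(w')).$$

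A solution, written as an index term $w$, makes the closure of $h(w,c,c,w,c)$ infinite.

Suppose there is no solution, and let $S$ be subterm-closed with $|S|\le s$. Each $h$-term of $S$ starts a single chain of pattern applications. The first pattern applies at most $s$ times in succession. The second applies at most once, since a second application would exhibit a solution. Hence $\gamma(s)=O(s^2)$. The claim follows from Theorem 5.1. ■

## 8 Discussion

For learning from entailment, the role of range restriction is to keep the number of reachable terms polynomial. Any relaxation that does this is learnable, and any other can hide a circuit. Finite interpretations behave differently because a counterexample displays all its elements, so the learner can inspect every place where a clause might fail.

The positive results build on known techniques. The list of examples and its invariant are from [AFP92]. The candidate clauses, the element $*$ and the passage from clauses to interpretations follow [Kha98, Kha99]. Confining inference to a closure of the given terms is the idea of local theories [McA93, IJS08].

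The lower bounds also have precedents. Masking a secret conjunction by clauses for contradictory pairs is a standard device in query lower bounds, and [KLOW18] hide a secret in an exponentially large tree. The use of $\sigma$ resembles the digital lockers of [CD08]. The adversary of Theorem 6.2 adapts approximate fingerprints [Ang90]. Making membership queries useless by making informative examples hard to produce is the strategy of [AK95]. The new ingredients are the private copies of Section 4, which work for every superpolynomial set of terms, and the use of domain size in Section 6 to limit intersections.

Some questions remain open here. For interpretations we have classified the unrestricted classes, but not all non-terminating relaxations. Our unconditional bound for entailment assumes hypotheses of bounded width. Finally, we have treated $k$ as a constant. For range restricted expressions, the query bounds of [Kha98, ArK02] depend on it more mildly than ours.
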